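# Private Hyperparameter Tuning by Noisy Aggregation: A Heterogeneity Threshold for Global Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Private local Bayesian optimization clips one vector per user, sums these vectors, and adds Gaussian noise. Its guarantees concern a local optimum. We determine how much of the *global* optimum any algorithm of this form can recover, with unlimited evaluations, rounds and computation. The losses of $n$ users are Gaussian Processes on $[0,1]^d$ with the RBF kernel and pairwise correlation $1-\kappa$. Up to constant factors and a vanishing error, the best approximation ratio is
$$\min\Big\{1,\ \frac{\log\log n}{\log d}+\frac{\log n}{\kappa\, d\log d}\Big\}^{1/2}.$$
With polynomially many users, it therefore vanishes exactly when $\kappa d\to\infty$. This includes settings where each user alone knows a nearly optimal configuration. For independent users, the model in which DP-GIBO was analyzed, we find the sharp constant: $\exp(d^\gamma)$ users give ratio $\sqrt\gamma$. The exponential mechanism reaches ratio $1-o(1)$ with $d^4$ users for every $\kappa$.

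## 1 Introduction

A hyperparameter configuration chosen on sensitive validation data can reveal information about that data. A common protection is to let the tuning procedure see the users only through clipped, noisy sums. This interface is simple to account for and suits federated systems.

Sopa, Marusic, Avella Medina and Cunningham [1] showed that it supports black box tuning in high dimensions. Their algorithm, DP-GIBO, privatizes local Bayesian optimization [2, 3]. When user losses are independent Gaussian Process draws, they prove convergence to a neighborhood of a nearby local minimum. They present locality as the price of avoiding exponentially many evaluations, and argue that local minima are often nearly global in practice.

This suggests a question: *if evaluations were free, could noisy aggregation find a globally good configuration?* We show that it cannot, unless users are very numerous or very nearly identical. The obstacle is agreement. A random landscape has many nearly optimal valleys, and slightly different users prefer different ones. A noisy sum reveals a valley only if enough users point to it.

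**Contributions.** (1) We determine the best approximation ratio of fully adaptive noisy aggregation, up to constants and a vanishing error, at every level of heterogeneity. This locates a threshold at $\kappa\asymp1/d$. (2) Under the prior of [1], we determine the ratio with its sharp constant. (3) We show that general private algorithms do not face this barrier. (4) We give a lower bound argument that works when a single user holds a solution, where the usual reduction to local privacy fails.

## 2 Preliminaries and Motivation

We recall the required background, state the model, explain the threshold on an example, and discuss earlier work.

### 2.1 Differential Privacy

Let $\Phi$ be the standard normal distribution function. A mechanism $\mathcal A$ is $\mu$-GDP [4] if
$$\mathbb P(\mathcal A(\mathbf x)\in S)\le\Phi\big(\Phi^{-1}(\mathbb P(\mathcal A(\mathbf x')\in S))+\mu\big)$$
for all events $S$ and all datasets differing in one record. Adding standard Gaussian noise to a statistic of sensitivity $\mu_t$ is $\mu_t$-GDP. Under adaptive composition, the squares $\mu_t^2$ add. Pure $\varepsilon$-DP implies $\sqrt{\pi/2}\,\varepsilon$-GDP [5].

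### 2.2 Gaussian Processes (GPs)

Throughout, $\Theta=[0,1]^d$ and $k(\theta,\theta')=e^{-\|\theta-\theta'\|^2/2}$. A draw from $\mathcal{GP}(0,k)$ can be written as
$$\sum_{\alpha\in\mathbb N_0^d}c_\alpha\phi_\alpha(\theta),\qquad \phi_\alpha(\theta)=e^{-\|\theta\|^2/2}\,\theta^\alpha/\sqrt{\alpha!},\tag{1}$$
with independent standard normal coefficients $c_\alpha$. Its expected maximum on $\Theta$ is $(1+o(1))\sqrt{d\log d}$ (Lemma A.1).

### 2.3 Problem setting

Let $F,\xi_1,\dots,\xi_n$ be independent draws from $\mathcal{GP}(0,k)$. Given a *heterogeneity* $\kappa\in(0,1]$, put $\rho=\sqrt{1-\kappa}$ and
$$X_i=\rho F+\sqrt\kappa\,\xi_i,\qquad \mathcal L(\cdot,x_i)=-X_i .$$
The record $x_i=(X_i,\omega_i)$ also contains an independent, identically distributed seed $\omega_i$, which generates any evaluation noise. The case $\kappa=1$ is the assumption of [1] for the RBF kernel. Smaller $\kappa$ gives the users a shared objective.

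The validation loss is $f_{\mathbf x}=\frac1n\sum_i\mathcal L(\cdot,x_i)=-vG$, where
$$v^2=\rho^2+\frac\kappa n\ge\frac1n,\qquad G=\frac{\rho F+\sqrt{\kappa/n}\;\Xi}{v},\qquad \Xi=\frac1{\sqrt n}\sum_i\xi_i .\tag{2}$$
Here $G\sim\mathcal{GP}(0,k)$. The *ratio* of an algorithm with output $\hat\theta\in\Theta$ is
$$\frac{\mathbb E f_{\mathbf x}(\hat\theta)}{\mathbb E\min_\Theta f_{\mathbf x}}=\frac{\mathbb E\,G(\hat\theta)}{\mathbb E\max_\Theta G}.$$
A data-independent choice has ratio $0$, and the global minimizer has ratio $1$.

### 2.4 Motivating example: Voting for a configuration

Since $\mathbb E[G\mid X_1]=vX_1$, the best configuration of a single user has ratio $v\ge\sqrt{1-\kappa}$. For small $\kappa$, every user can thus solve the problem alone. The difficulty is to release a solution.

The following heuristic explains the threshold. Take $M$ distant candidates. The maximizer of $F$ among them has score about $\rho\sqrt{2\log M}$ for a typical user, which places it near rank $M^\kappa$ in her list. A vote for that many candidates has norm $M^{\kappa/2}$, so a noisy count needs about $M^{\kappa/2}$ users. A constant ratio requires $\log M\asymp d\log d$, and hence $\log n\gtrsim\kappa d\log d$. Our lower bound shows that adaptivity cannot remove this cost, apart from the gain available by searching a small region.

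### 2.5 Related work

**Private Bayesian optimization.** Kusner et al. [6] privatize global Bayesian optimization under a multi-task GP prior, using the exponential mechanism [7]. Zhou and Tan [8] prove worst-case regret lower bounds under local privacy. Wu et al. [3] study the quality of local solutions empirically. These works do not bound the value attainable by aggregation.

**Noisy aggregation.** The closest result is due to Asi et al. [9]. They prove that adaptive Gaussian aggregation needs $\Omega(\sqrt M)$ users to select among $M$ candidates, using a Boolean instance with one planted candidate. They divide the noise among the users [10] and apply techniques for local protocols [11, 12]. We use the same division for the independent component $\Xi$. It cannot handle the shared component $F$: once $n\mu^2\gg d\log d$, the resulting local protocol lets one user announce her nearly optimal configuration. Additivity of the queries matters, since general low-sensitivity Gaussian queries allow nearly optimal selection [13].

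**Chaos and agreement.** Chatterjee [14] studies the instability of maximizers of Gaussian fields and its relation to multiple valleys. Bogdanov and Mossel [15] bound the probability that correlated parties agree on a random string, and our term $\log n/\kappa$ has the same origin. Huang and Sellke [16] prove hardness of spin glass optimization for algorithms that are Lipschitz in the landscape, an assumption we do not make. Our proof borrows integration by parts from fingerprinting arguments [17], and the use of reverse hypercontractivity from correlation distillation [18].

## 3 Limits of Tuning by Noisy Aggregation

### 3.1 Algorithm

We study all procedures of the following form.

> **Algorithm 1: A $\mu$-aggregator**
>
> **Input:** integers $T,p$ and budgets $\mu_1,\dots,\mu_T$ with $\sum_t\mu_t^2\le\mu^2$.
>
> For $t=1,\dots,T$:
> 1. Using $Y_1,\dots,Y_{t-1}$, choose a measurable map $h_t$ from records to $\mathbb R^p$ with $\|h_t(x)\|\le\mu_t/2$ for all $x$.
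> 2. Release $Y_t=\sum_{i=1}^nh_t(x_i)+Z_t$, with a fresh $Z_t\sim\mathcal N(0,I)$.
>
> **Return** a point $\hat\theta\in\Theta$ computed from $Y_1,\dots,Y_T$.

Public randomness is allowed, and $T$ and $p$ are arbitrary. The map $h_t$ may inspect a user's entire loss function. Every $\mu$-aggregator is $\mu$-GDP by composition. DP-GIBO, with its output projected onto $\Theta$, is an example: $h_t$ is the user's surrogate gradient, clipped at $B$ and multiplied by $\mu/(2B\sqrt T)$.

### 3.2 Theoretical Guarantees

Fix $\mu\in(0,1]$, and let $r^*(n,d,\kappa)$ be the supremum of the ratio over $\mu$-aggregators. Below, $o(1)$ refers to $d\to\infty$ and is uniform in $n$ and $\kappa$.

**Theorem 3.1 (Heterogeneity threshold).** *Let*
$$\Psi=\min\Big\{1,\ \frac{\log\log n}{\log d}+\frac{\log n}{\kappa\,d\log d}\Big\}^{1/2}.$$
*There is an absolute constant $C$ such that, for all large $d$, all $n\ge d^4$ and all $\kappa\in(0,1]$,*
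$$\tfrac12\Psi-o(1)\le r^*(n,d,\kappa)\le C\Psi .$$
*The upper bound holds for all $n\ge d$.*

The first term is attained by learning the objective on a small region and optimizing there. The second is attained by voting. Both procedures use one round.

**Theorem 3.2 (Independent users).** *For $n\ge d^4$,*
$$r^*(n,d,1)=\min\Big\{1,\ \frac{\log\log n}{\log d}\Big\}^{1/2}+o(1).$$
*The upper bound holds for all $n\ge d$.*

**Comparison to general private algorithms.** Privacy alone imposes no such barrier.

**Proposition 3.3.** *For all $n\ge d^4$ and $\kappa\in(0,1]$, some $\mu$-GDP algorithm has ratio $1-o(1)$.*

This is a routine application of the exponential mechanism. The main work is the upper bound in Theorem 3.1. We attach to each stage of the algorithm a short random list of locations that its queries respond to. The probability that a location is listed is a smooth function of $F$, because users see $F$ through noise of variance $\kappa$. Until this probability becomes appreciable, the releases are almost insensitive to the height of $F$ there. Integrating by parts at that moment bounds the height of any peak that can enter a list.

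## 4 Examples

### 4.1 DP-GIBO with independent users

Let $\kappa=1$ and $d\le n\le d^{O(1)}$. Whatever its batch sizes, step sizes and number of iterations, DP-GIBO has ratio $O(\sqrt{\log\log d/\log d})$. Its local guarantee therefore cannot be upgraded to any constant-factor global guarantee. For $n=\lceil\exp(d^\gamma)\rceil$ with $0<\gamma\le1$, the best aggregator has ratio $\sqrt\gamma+o(1)$.

### 4.2 Nearly identical users

Let $\kappa=d^{-0.9}$ and $d^4\le n\le d^{O(1)}$. Each user's own optimum has ratio $1-o(1)$, as does the exponential mechanism. Every aggregator still has ratio $O(\sqrt{\log\log d/\log d})$.

### 4.3 The critical window

Let $\kappa=g/d$ and $n=d^A$, with $g>0$ and $A\ge4$ fixed. Then $r^*\asymp\min\{1,\sqrt{A/g}\}$ for large $d$. For large $g$, the exponent of the number of users must grow linearly in $g$ to maintain a constant ratio.

## 5 Discussion

In this model, the locality of private gradient methods has a cause beyond the cost of evaluations. It persists for every method built from noisy sums until the users' losses differ by variance $O(1/d)$.

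**Limitations.** We treat the RBF kernel with unit lengthscale and a fixed $\mu\le1$. Privacy is accounted for by composition, without amplification by subsampling. The constants in Theorem 3.1 are not sharp, and the error terms vanish slowly. The algorithms attaining the bounds are not computationally efficient.

**Future work.** It remains to (i) find the sharp constant in the critical window, (ii) treat Matérn kernels, and (iii) determine the exact rate at which $r^*$ vanishes for polynomial $n$.

## References

[1] G. Sopa, J. Marusic, M. Avella Medina, J. P. Cunningham. Differentially private hyperparameter tuning using local Bayesian optimization. arXiv:2502.06044.

[2] S. Müller, A. von Rohr, S. Trimpe. Local policy search with Bayesian optimization. NeurIPS 2021.

[3] K. Wu, K. Kim, R. Garnett, J. R. Gardner. The behavior and convergence of local Bayesian optimization. NeurIPS 2023.

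[4] J. Dong, A. Roth, W. J. Su. Gaussian differential privacy. JRSS B, 2022.

[5] Y. Liu, K. Sun, B. Jiang, L. Kong. Identification, amplification and measurement: a bridge to Gaussian differential privacy. NeurIPS 2022.

[6] M. Kusner, J. Gardner, R. Garnett, K. Weinberger. Differentially private Bayesian optimization. ICML 2015.

[7] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[8] X. Zhou, J. Tan. Local differential privacy for Bayesian optimization. AAAI 2021.

[9] H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789.

[10] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: privacy via distributed noise generation. EUROCRYPT 2006.

[11] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC 2016.

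[12] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT 2019.

[13] E. Leeman, P. Manurangsi. Nearly-optimal private selection via Gaussian mechanism. arXiv:2511.06871.

[14] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

[15] A. Bogdanov, E. Mossel. On extracting common random bits from correlated sources. IEEE Trans. Inf. Theory, 2011.

[16] B. Huang, M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847.

[17] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS 2017.

[18] E. Mossel, R. O'Donnell, O. Regev, J. Steif, B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. Israel J. Math., 2006.

[19] E. Nelson. The free Markoff field. J. Funct. Anal., 1973.

[20] C. Borell. Positivity improving operators and hypercontractivity. Math. Z., 1982.

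# Appendix

Throughout, $d$ is large and $C$ denotes absolute constants. Balls are closed, and $[u]_b$ is $u$ clipped to $[-b,b]$.

## A Supporting Lemmas

Besides the inequalities of Slepian and Dudley, we use two standard facts.

**(T)** If $g$ is sub-Gaussian under $\pi$ with variance proxy $\sigma^2$, then $\mathbb E_{\pi'}g-\mathbb E_\pi g\le\sqrt{2\sigma^2\,\mathrm{KL}(\pi'\|\pi)}$. This applies to $\sigma$-Lipschitz functions of a standard Gaussian vector. For a standard normal $g$ and an event $E$, it gives $|\mathbb E[g\mathbf 1_E]|\le\mathbb P(E)\sqrt{2\log(1/\mathbb P(E))}$.

**(H)** Let $Uu(y)=\mathbb E\,u(y/2+\sqrt3\,\zeta/2)$, with $\zeta$ a standard Gaussian vector. For $u\ge0$, with norms taken under the standard Gaussian measure, $\|Uu\|_2\le\|u\|_{5/4}$ [19] and $\|Uu\|_{-1}\ge\|u\|_{1/2}$ [20].

Let $q=\lceil\sqrt d\log d\rceil$ and $\Gamma=\{0,1/q,\dots,1\}^d$, so that $\log|\Gamma|=(\frac12+o(1))d\log d$. Call a set *sparse* if its pairwise distances are at least $4\sqrt{\log d}$. Correlations on a sparse set are at most $d^{-8}$.

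**Lemma A.1.** *Let $G\sim\mathcal{GP}(0,k)$.*

1. *A ball of radius $R\ge1$ contains at most $N_R:=(15R\log d)^d$ points of $\Gamma$.*
2. *If $\bar\theta$ is the grid point nearest to $\theta$, then $\mathbb E\sup_\theta|G(\theta)-G(\bar\theta)|\le C\sqrt d$.*
3. *For $a\le1$, the cube $[0,a]^d$ contains a sparse set of size $M_a:=\lfloor(a\sqrt d/(20\sqrt{\log d}))^d\rfloor$. On any $M\ge1$ of its points, $\mathbb E\max G\ge\sqrt{2\log M}-C$.*

*Consequently, $\mathbb E\max_\Theta G=(1+o(1))\sqrt{d\log d}$.*

*Proof.* A ball of radius $R$ has volume at most $(5R/\sqrt d)^d$. The cubes of side $1/q$ centered at its grid points lie in a ball of radius $R+\frac12$, which gives part 1.

The canonical metric of $G$ is at most the Euclidean one, and $\|\theta-\bar\theta\|\le1/\log d$. Dudley's inequality bounds the expectation in part 2 by $C\int_0^{1/\log d}\sqrt{d\log(3\sqrt d/u)}\,du\le C\sqrt d$.

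Balls of radius $4\sqrt{\log d}$ around a maximal sparse set cover the cube, which gives the size in part 3. By Slepian's inequality, the maximum over $M$ sparse points stochastically dominates
$$\sqrt{1-d^{-8}}\,\max_{1\le j\le M}g_j+d^{-4}g_0,\tag{3}$$
where the $g_j$ are independent standard normals. This proves part 3. The last claim follows from parts 2 and 3 and $\mathbb E\max_\Gamma G\le\sqrt{2\log|\Gamma|}$. ∎

**Lemma A.2.** *Let $L\ge2$ be an integer and $R=\sqrt{2\log L}$. Call points separated if their pairwise distances exceed $R$. The kernel matrix of at most $L+1$ separated points has operator norm at most $2$. A finite set containing no $j+1$ separated points is covered by $j$ balls of radius $R$.*

*Proof.* Each row sum is at most $1+Le^{-R^2/2}=2$. For the covering, take a maximal separated subset. ∎

In Appendices B and C we assume
$$d\le n\le e^d,\qquad\kappa\ge d^{-2},\qquad\hat\theta\in\Gamma,\tag{4}$$
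and we fix any public randomness.

## B The Shared Component

**Proposition B.1.** *Under (4), every $\mu$-aggregator satisfies*
$$\mathbb EF(\hat\theta)\le C\sqrt{d\log\log n+(\log n)/\kappa}.$$

### B.1 Lists

**Checkpoints.** Choose $0=t_0<t_1<\dots<t_K=T$ so that the rounds strictly between consecutive checkpoints have $\sum\mu_t^2\le n^{-8}$. A greedy choice gives $K+1\le n^9$. Put $t_{K+1}=T+1$.

**Splitting the noise.** Let $D=(D_t)$ be an independent copy of $Z=(Z_t)$, and put $V^\pm=Z\pm D$. Then $V^+$ and $V^-$ are independent of each other and of the data. Define
$$m_t(\theta)=\mathbb E[\xi_1(\theta)\mid F,V^+,Y_{\le t},x_2,\dots,x_n],\qquad \bar m_j=m_{t_{j+1}-1}\quad(0\le j\le K).$$

**Definition of the lists.** Fix $1\le j\le K$ and stack the maps as $h=(h_1,\dots,h_{t_j})$, so that $\|h\|\le\frac12$. Noise vectors are restricted to the same rounds. Put
$$e(x,z)=\exp\big(\langle h(x),z\rangle-\tfrac52\|h(x)\|^2\big),\qquad\varphi=\min\{e,n\}.$$
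For a function $F'$ on $\Theta$, define
$$A_j(F',z)=\Big\{\theta\in\Gamma:\ \Big|\mathbb E_{\xi'',\omega}\Big[\xi''(\theta)\,\varphi\big((F'+\sqrt{\kappa/2}\,\xi'',\omega),z\big)\Big]\Big|>n^{-4}\Big\},$$
$$u_\theta(z)=\mathbb P_{\xi'}\big(\theta\in A_j(\rho F+\sqrt{\kappa/2}\,\xi',z)\big),\qquad J_j^\pm(\theta)=\mathbb E_\zeta\,u_\theta(V^\pm+\sqrt3\,\zeta).$$
Here $\xi',\xi''$ are fresh GP draws, $\omega$ is a fresh seed, and $\zeta$ is a fresh standard Gaussian vector. The map $A_j$ depends only on $Y_{<t_j}$. Hence $J_j^+$ is a function of $(F,V^+,Y_{<t_j})$. Set $J_0^\pm=0$.

Let $L=2n^{10}$ and $R=\sqrt{2\log L}$. *Every list $A_j(F',z)$ is covered by $L$ balls of radius $R$.* Otherwise it contains $L+1$ separated points. Add their defining inequalities with the appropriate signs. Cauchy–Schwarz and Lemma A.2 then give $(L+1)n^{-4}<n\sqrt{2(L+1)}$, which is false.

The next two lemmas show that $\bar m_j$ is small unless $J_j^-$ is appreciable, and that $J_j^+$ then usually is appreciable too.

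**Lemma B.2.** *There is an event $\mathcal B$, with $\mathbb P(\mathcal B)\le C_An^{-A}$ for every $A>0$, outside which*
$$|\bar m_j(\theta)|\le n^{-2}+2n^2\,\mathbf 1\{J_j^-(\theta)>n^{-10}\}\qquad(0\le j\le K,\ \theta\in\Gamma).$$
*Moreover, $H=\max_{j,\theta}|\bar m_j(\theta)|$ satisfies $\mathbb EH^4\le Cn^9$.*

*Proof.* Let $\pi$ be the law of a record $x=(\rho F+\sqrt\kappa\,\xi,\omega)$ given $F$, and write $\pi(g)$ for integration against it. Given $V^+$, the remaining noise is $V^-/2\sim\mathcal N(0,I/2)$. By Bayes' rule,
$$m_t(\theta)=\pi(\xi(\theta)\bar\ell_t),\qquad\bar\ell_t=\frac{\ell_t}{\pi(\ell_t)},$$
$$\ell_t(x)=\exp\sum_{r\le t}\Big(\langle h_r(x),V_r^-+2h_r(x_1)\rangle-\|h_r(x)\|^2\Big).$$

*Moment bounds.* Draw a fresh $x\sim\pi$. Over any block $I$ of rounds, $\sum_{r\in I}\langle h_r(x),V_r^-\rangle$ is a martingale with conditionally Gaussian increments and total variance at most $\frac12\sum_I\mu_r^2$. The other terms in the exponent total at most $\frac34\sum_I\mu_r^2$ in absolute value.

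Thus $\ell_t(x)$ has bounded moments of every fixed positive or negative order. By Jensen's inequality, so does $\pi(\ell_t)$. Likewise, $\ell_{t_{j+1}-1}(x)/\ell_{t_j}(x)-1$ has $L^b$ norm at most $C_bn^{-4}$ for each $b\ge2$. Hölder's inequality gives
$$\mathbb E\|\bar\ell_t\|_{L^2(\pi)}^b\le C_b,\qquad\mathbb E\|\bar\ell_{t_{j+1}-1}-\bar\ell_{t_j}\|_{L^2(\pi)}^b\le C_bn^{-4b}.$$
The first bound proves the claim about $H$, since $|m_t(\theta)|\le\|\bar\ell_t\|_{L^2(\pi)}$.

The same martingale argument bounds all moments of $e(x,V^-+\sqrt3\zeta)$. Therefore
$$\Delta_j^2:=\mathbb E_\zeta\,\pi\big((e(\cdot,V^-+\sqrt3\zeta)-n)_+^2\big)$$
has expectation at most $C_bn^{-b}$ for every $b$. Set $\Delta_0=0$. Let $\mathcal B$ be the event that, for some $j$,
$$\Delta_j>n^{-4},\quad\text{or}\quad\pi(\ell_{t_j})<1/n,\quad\text{or}\quad\|\bar\ell_{t_{j+1}-1}-\bar\ell_{t_j}\|_{L^2(\pi)}>n^{-3}.$$
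Markov's inequality and a union bound give the stated probability.

*The bound outside $\mathcal B$.* For $j\ge1$,
$$\ell_{t_j}(x)=\mathbb E_\zeta\,e(x,V^-+2h(x_1)+\sqrt3\zeta)=\mathbb E_\zeta\big[\lambda(\zeta)\,e(x,V^-+\sqrt3\zeta)\big].$$
Here $\lambda$ is the density ratio for a Gaussian shift by $2h(x_1)/\sqrt3$. It satisfies $\mathbb E\lambda=1$ and $\mathbb E\lambda^2\le e^{1/3}\le2$.

Write $\xi=(\xi'+\xi'')/\sqrt2$. By symmetry and the definition of the lists,
$$|\pi(\xi(\theta)\varphi(\cdot,z))|=\sqrt2\,\big|\mathbb E_{\xi',\xi'',\omega}[\xi''(\theta)\varphi(x,z)]\big|\le\sqrt2\,\big(n^{-4}+n\,u_\theta(z)\big).$$
Split $e=\varphi+(e-n)_+$ and apply Cauchy–Schwarz, using $u_\theta^2\le u_\theta$. This gives
$$|\pi(\xi(\theta)\ell_{t_j})|\le\sqrt2\,n^{-4}+2n\sqrt{J_j^-(\theta)}+\sqrt2\,\Delta_j .$$
Outside $\mathcal B$ we obtain $|\bar m_j(\theta)|\le4n^{-3}+2n^2\sqrt{J_j^-(\theta)}$. This also holds for $j=0$, because $m_0=0$. The lemma follows. ∎

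Call $w:\Gamma\to[0,1]$ *admissible* if it is determined by $F$ and gives mass at most $1$ to every ball of radius $R$. Every list then has $w$-mass at most $L$.

**Lemma B.3.** *For admissible $w$, any $\delta>0$ and $1\le j\le K$,*
$$\mathbb E\sum_\theta w(\theta)\,\mathbf 1\{J_j^-(\theta)>n^{-10},\ J_j^+(\theta)<\delta\}\le2n^{27}\delta^{1/6}.$$

*Proof.* Condition on $F$, the data and $Z$. Only the standard Gaussian vector $D$ remains random. With $\tilde u(y)=u_\theta(Z+2y)\in[0,1]$, we have $J_j^\pm(\theta)=U\tilde u(\pm D)$.

Let $a_\theta$ be the Gaussian mean of $\tilde u$. Then $\sum_\theta w(\theta)a_\theta\le L$. Also $\|\tilde u\|_{5/4}\le a_\theta^{4/5}$ and $\|\tilde u\|_{1/2}\ge a_\theta^2$. Points with $a_\theta=0$ contribute nothing. For the others, (H) and Markov's inequality give
$$\mathbb P_D(J_j^->n^{-10})\le n^{20}a_\theta^{8/5},\qquad\mathbb P_D(J_j^+<\delta)\le\delta\,a_\theta^{-2}.$$
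The probability of both events is at most the geometric mean of these bounds with weights $5/6$ and $1/6$. This is at most $n^{17}\delta^{1/6}a_\theta$. Sum against $w$. ∎

### B.2 Proof of Proposition B.1

Put $\nu=\lceil\log d\rceil$, $R_+=4R(\nu+1)$ and $N=N_{R_+}$. By (4), $\log N\le Cd\log\log n$. Also $|\Gamma|\le N^\nu$, and $N$ exceeds any fixed power of $n$ once $d$ is large. Set
$$s=C_0\sqrt{d\log\log n+(\log n)/\kappa},\qquad\beta=s/4,\qquad\delta=n^{-300}.$$
The absolute constant $C_0$ is taken large, in particular so that $s^2\ge64\log N$.

**Step 1: A weight that counts peaks.** For $\theta\in\Gamma$, let
$$w(\theta)=\frac{e^{\beta F(\theta)}}{e^{\beta s}+\sum_{\theta'\in\Gamma:\,\|\theta'-\theta\|\le2R}e^{\beta F(\theta')}}.$$
This weight is admissible. Call $\theta\in\Gamma$ *high* if $F(\theta)\ge s/2$. At any other grid point, $w(\theta)\le e^{\beta(F(\theta)-s)}$ gives
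$$w(\theta)\le N^{-8},\qquad(s/2-F(\theta))\,w(\theta)\le N^{-8}.\tag{5}$$

Let $\mathcal C$ be the event that some ball of radius $R_+$ centered in $\Gamma$ contains $\nu$ separated high points. The sum of $F$ over $\nu$ separated points has variance at most $2\nu$. Hence
$$\mathbb P(\mathcal C)\le|\Gamma|\,N^\nu e^{-\nu s^2/16}\le N^{-2}.$$

Let $\hat B$ be the set of grid points within distance $R_+$ of $\hat\theta$. Always $w(\hat B)\le N$. Outside $\mathcal C$, Lemma A.2 and (5) give $w(\hat B)\le\nu$. Thus
$$\mathbb E\,w(\hat B)^2\le\nu^2+1.\tag{6}$$

We claim that $w(\hat B)\ge1/3$ if $F(\hat\theta)\ge s$ and $\mathcal C$ fails. In that case one of the shells $\{4iR<\|\theta-\hat\theta\|\le(4i+2)R\}$, $1\le i\le\nu$, has no high point. Let $\Sigma\ge e^{\beta s}$ be the sum of $e^{\beta F}$ over grid points within distance $4iR$ of $\hat\theta$. At each of these points the denominator of $w$ is at most $e^{\beta s}+\Sigma+Ne^{\beta s/2}\le3\Sigma$. This proves the claim.

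**Step 2: Weighting each point when it is first listed.** Let $\psi(u)=\min\{1,u/\delta\}^2$, $S_j=J_0^++\dots+J_j^+$ and $S=S_K$. Define functions on $\Gamma$ by
$$q_j=\psi(S_{j+1})-\psi(S_j)\quad(0\le j<K),\qquad q_K=(1-\psi(S))\mathbf 1_{\hat B}.$$
Each $q_j\in[0,1]$ is a function of $(F,V^+,Y_{<t_{j+1}})$, and $q_j(\theta)>0$ forces $J_j^+(\theta)<\delta$. Put
$$Q=\sum_jq_j=\psi(S)+(1-\psi(S))\mathbf 1_{\hat B},\qquad\mathcal M=\sum_\theta w(\theta)Q(\theta).$$
Since $Q=1$ on $\hat B$, Step 1 gives
$$\mathbb P(F(\hat\theta)\ge s)\le3\,\mathbb E\mathcal M+N^{-2}.\tag{7}$$
The covering of the lists, the bound $Q\le S/\delta+\mathbf 1_{\hat B}$, and (6) give
$$\sum_\theta wS\le KL,\qquad\sum_\theta Q\le(KL/\delta+1)N\le N^2,\qquad\mathbb E\mathcal M^2\le n^C.\tag{8}$$

**Step 3: Integration by parts.** Fix $\theta$ and write $k_\theta=k(\theta,\cdot)$. The vector $(F(\theta),\xi_1(\theta),\dots,\xi_n(\theta))$ is standard Gaussian. It is independent of the residuals $F-F(\theta)k_\theta$ and $\xi_i-\xi_i(\theta)k_\theta$. Consider the perturbation
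$$F\mapsto F+ak_\theta,\qquad\xi_i\mapsto\xi_i-a\rho\kappa^{-1/2}k_\theta\quad(1\le i\le n).$$
It leaves every record, and hence every release, unchanged. Let $\partial_\theta$ denote the derivative in $a$ at $0$.

Since $0\le k\le1$, we have $0\le\partial_\theta w(\theta)\le\beta w(\theta)$. In the definition of $J_j^+$, the perturbation amounts to shifting $\xi'$ by $a\rho\sqrt{2/\kappa}\,k_\theta$. Differentiating the Gaussian density and using (T),
$$|\partial_\theta J_j^+(\theta)|=\rho\sqrt{2/\kappa}\,\big|\mathbb E_{\xi',\zeta}[\xi'(\theta)\mathbf 1\{\theta\in A_j\}]\big|\le2J_j^+\sqrt{\log(1/J_j^+)/\kappa}.\tag{9}$$

Thus $W=w(\theta)q_j(\theta)$ is bounded and Lipschitz along the perturbation. Gaussian integration by parts yields
$$\mathbb E[F(\theta)W]=\mathbb E[\partial_\theta W]+\frac\rho{\sqrt\kappa}\sum_i\mathbb E[\xi_i(\theta)W].$$
The users are exchangeable, and $W$ is a function of $(F,V^+,Y_{<t_{j+1}})$. The last sum therefore equals $n\,\mathbb E[\bar m_j(\theta)W]$. Summing over $j$ and $\theta$,
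$$\mathbb E\sum_\theta FwQ=\mathbb E\sum_\theta\partial_\theta(wQ)+\frac{n\rho}{\sqrt\kappa}\,\mathbb E\sum_{\theta,j}w\,q_j\,\bar m_j.\tag{10}$$

**Step 4: Estimating the three terms.** By (5) and (8), the left side of (10) is at least $\frac s2\mathbb E\mathcal M-N^{-6}$.

For the first term on the right, (9) and concavity of $u\sqrt{\log(1/u)}$ give
$$|\partial_\theta Q|\le4\psi(S)\sqrt{\log(K/S)/\kappa}.$$
If $S\ge\delta^5$, this is at most $C\sqrt{(\log n)/\kappa}\;Q$. If $S<\delta^5$, the bound $\log(K/S)\le K/S$ shows that it is at most $4\sqrt{K\delta/\kappa}\;S$. By (8), the points of this second kind contribute at most $1/n$ in total. So the first term is at most
$$\big(\beta+C\sqrt{(\log n)/\kappa}\big)\,\mathbb E\mathcal M+1/n.$$

For the second term, note that $n\rho/\sqrt\kappa\le n^2$ and $q_j\le\mathbf 1\{J_j^+<\delta\}$. Lemmas B.2 and B.3 bound it by
$$\mathbb E\mathcal M+n^2\cdot K\cdot2n^2\cdot2n^{27}\delta^{1/6}+n^2\,\mathbb E[H\mathcal M\mathbf 1_{\mathcal B}]\le\mathbb E\mathcal M+C/n.$$
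The last step uses Hölder's inequality with exponents $4,2,4$, together with (8) and Lemma B.2.

Combining the three estimates,
$$\big(s/4-C\sqrt{(\log n)/\kappa}-1\big)\,\mathbb E\mathcal M\le C/n,$$
where $C$ does not depend on $C_0$. For large $C_0$ the bracket is at least $1$. By (7), $\mathbb P(F(\hat\theta)\ge s)\le C/n$. Since $\mathbb E\max_\Gamma F^2\le Cd\log d$, Cauchy–Schwarz gives $\mathbb EF(\hat\theta)\le s+C\sqrt{\log d}$. ∎

## C The Independent Component

**Proposition C.1.** *Under (4), every $\mu$-aggregator satisfies*
$$\mathbb E\,\Xi(\hat\theta)\le\sqrt{d\log\log n+Cd\log\log d}.$$

*Proof.* Condition on $F$, so the records are independent with law $\pi$. In this proof, set
$$L=4n^{12},\quad R=\sqrt{2\log L},\quad\lambda^2=2\log(n^{21}N_R),\quad a=\lambda/\sqrt n,\quad b=2\sqrt{\log n}.$$
By (4), $\lambda^2=d\log\log n+O(d\log\log d)\le2d\log d$, and so $ab\le3\log n$. For a standard normal $g$, let
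$$\chi(u)=e^{a[u]_b}\big/\,\mathbb Ee^{a[g]_b}.$$
The denominator lies in $[1,e^{a^2/2}]$. Hence $\chi\le n^3$, and $\chi$ is $n^4$-Lipschitz.

**Step 1: Dividing the noise.** As in [9, 10], let the users announce $h_t(x_i)+n^{-1/2}Z_{t,i}$ one at a time, with independent standard Gaussian $Z_{t,i}$. The sums of these messages reproduce the releases. The density of the transcript $\Pi$ factors as $\prod_ip_i(\Pi\mid x_i)$. So the posterior is always a product, and each message changes only its sender's factor.

Let $\mathcal K_i$ be the KL divergence of user $i$'s final posterior from $\pi$. With an independent $x'\sim\pi$, two applications of Jensen's inequality and the Gaussian likelihood ratio give
$$\mathbb Ee^{\mathcal K_i}\le\mathbb E\,\frac{p_i(\Pi\mid x_i)}{p_i(\Pi\mid x')}\le e^{n\mu^2}.$$
Thus $\mathbb P(\mathcal K_i>n^2)\le e^{n-n^2}\le1/|\Gamma|$.

**Step 2: Each user reveals few locations.** Put
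$$M_i(\theta)=\mathbb E[\chi(\xi_i(\theta))\mid\Pi],\qquad A_i=\{\theta\in\Gamma:M_i(\theta)>1+1/n\}.$$
Suppose that $\mathcal K_i\le n^2$ and that $A_i$ contains $L+1$ separated points. Under $\pi$, the sum of $\chi(\xi(\theta))$ over these points has mean $L+1$. By Lemma A.2, it has variance proxy $2(L+1)n^8$. Then (T) gives $(L+1)/n\le\sqrt{4(L+1)n^{10}}$, which is false. Lemmas A.1 and A.2 now yield $\mathbb E|A_i|\le LN_R+1$.

**Step 3: Stopping.** Fix $\theta$ and follow the conditional means of $\chi(\xi_i(\theta))$ message by message. Their product is a martingale with final value $M(\theta)=\prod_iM_i(\theta)$. Let $\tau$ be the first time some factor exceeds $1+2/n$.

If $\tau=\infty$, then $M(\theta)\le e^2$. Otherwise the product at time $\tau$ is at most $e^2n^3$, because only one factor has just changed. That factor is a martingale bounded by $n^3$, so it ends above $1+1/n$ with conditional probability at least $n^{-4}$. By optional stopping,
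$$\mathbb E(M(\theta)-e^2)_+\le e^2n^3\,\mathbb P(\tau<\infty)\le e^2n^7\sum_i\mathbb P(\theta\in A_i).$$
Summing over $\theta$ and using Step 2,
$$\mathbb EM(\hat\theta)\le e^2+e^2n^8(LN_R+1)\le e^{\lambda^2/2}.$$
Let $\tilde\Xi=n^{-1/2}\sum_i[\xi_i]_b$. Jensen's inequality gives $\lambda\,\mathbb E\tilde\Xi(\hat\theta)-\lambda^2/2\le\log\mathbb EM(\hat\theta)$. Hence $\mathbb E\tilde\Xi(\hat\theta)\le\lambda$.

**Step 4: Removing the clipping.** Run the aggregator with $x_i$ replaced by an independent copy. The value of $\xi_i$ at that output is standard normal. The function in the definition of GDP is concave, so averaging over the data gives $\mathbb P(\xi_i(\hat\theta)>u)\le\Phi(1-u)$. Therefore $\mathbb E(\xi_i(\hat\theta)-b)_+\le1/n$, and $\mathbb E\,\Xi(\hat\theta)\le\lambda+1$. ∎

## D Proofs of Section 3.2

**Lemma D.1 (Searching a small region).** *For $n\ge d^4$ and any $\kappa$, a one-round aggregator has ratio at least $\min\{1,\log\log n/\log d\}^{1/2}-o(1)$.*

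*Proof.* Let $m=\min\{d,\lfloor\log n/(8\log(d+1))\rfloor\}$. If $m<\log^2d$, then $\log\log n=O(\log\log d)$ and a constant output suffices.

Otherwise, let $c_i\in\mathbb R^p$ list the coefficients of $X_i$ in (1) with $|\alpha|\le m$. They are determined by the derivatives of $X_i$ at $0$, and $p\le(d+1)^m\le n^{1/8}$. Each user clips $c_i$ to norm $\Lambda=n^{1/8}$ and multiplies it by $\mu/(2\Lambda)$. Put $\hat c=2\Lambda Y_1/(n\mu)$ and $\bar c=\frac1n\sum_ic_i$. Then
$$\mathbb E\|\hat c-\bar c\|\le\frac{2\Lambda\sqrt p}{n\mu}+\mathbb E(\|c_1\|-\Lambda)_+=o(n^{-1/2})=o(v).$$
Let $G_m$ be the part of $G$ with $|\alpha|\le m$. Since $\sum_\alpha\phi_\alpha^2=1$, the function $v^{-1}\sum\hat c_\alpha\phi_\alpha$ approximates $G_m$ with expected uniform error $o(1)$. Output its maximizer over a sparse set of size $M_a$ in $[0,a]^d$, where $a=\sqrt{m/(2d)}$.

The remainder $G-G_m$ is independent of the output. Its variance on this cube is $\mathbb P(\mathrm{Poisson}(\|\theta\|^2)>m)\le2/m$. By Lemma A.1,
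$$\mathbb EG(\hat\theta)=\mathbb EG_m(\hat\theta)\ge\big(1-\sqrt{2/m}\big)\sqrt{2\log M_a}-C.$$
Finally, $2\log M_a=d\min\{\log d,\log\log n\}-O(d\log\log d)$. ∎

**Lemma D.2 (Voting).** *For $d^4\le n\le e^d$ and $\kappa\le d^{-1/2}$, a one-round aggregator has ratio at least*
$$\min\Big\{1,\ \frac{4\log n}{5\kappa\,d\log d}\Big\}^{1/2}-o(1).$$

*Proof.* Take a sparse set of $M=\min\{M_1,\lfloor n^{2/(5\kappa)}\rfloor\}$ candidates. Define $u$ by $M\Phi(-u)=d$, so that
$$\sqrt{2\log M}-C\sqrt{\log d}\le u\le\sqrt{2\log M}.$$
By (3), with probability $1-o(1)$ the candidate $\theta^*$ maximizing $F$ has $F(\theta^*)\ge u-d^{-2}$.

User $i$ lists the candidates with $X_i(\theta)\ge b:=\rho(u-d^{-2})$. Since $u^2-b^2\le\kappa u^2+1$, the expected length of her list is
$$M\Phi(-b)\le Cdu\,e^{(u^2-b^2)/2}\le d^2M^\kappa.$$
Put $\Lambda^2=d^3M^\kappa$. She submits $\mu/(2\Lambda)$ times the indicator vector of her list if its length is at most $\Lambda^2$, and zero otherwise. Output the candidate with the largest noisy total.

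With probability $1-o(1)$, the following all hold:

- At most $n/10$ lists are too long, by Markov's inequality.
- At least $2n/5$ lists contain $\theta^*$. Indeed, given $F$ with $F(\theta^*)\ge u-d^{-2}$, each does so independently with probability at least $1/2$.
- All noise coordinates are at most $d$ in absolute value.
- At all candidates and for all $i$, $|X_i-vG|\le C\sqrt{\kappa\log(nM)}=o(\sqrt{d\log d})$.

The noiseless total at $\theta^*$ is then at least $3n\mu/(20\Lambda)>2d$, because $\Lambda\le d^{3/2}n^{1/5}$. So the winner lies in some user's list, and $vG(\hat\theta)\ge b-o(\sqrt{d\log d})$. By Cauchy–Schwarz, the failure event contributes $o(\sqrt{d\log d})$ to the expectation. Since $v,\rho\to1$, the lemma follows. ∎

### Proof of Theorems 3.1 and 3.2

*Upper bounds.* If $n>e^d$ or $\kappa<d^{-2}$, then $\Psi=1$ and there is nothing to prove. Otherwise, round the output to $\Gamma$. By Lemma A.1, this changes $\mathbb EG(\hat\theta)$ by at most $C\sqrt d$.

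The coefficients of $F$ and $\Xi$ in (2) lie in $[0,1]$. Propositions B.1 and C.1 therefore give
$$\mathbb EG(\hat\theta)\le C\sqrt{d\log\log n+(\log n)/\kappa}.$$
For $\kappa=1$ we have $G=\Xi$, and Proposition C.1 alone applies. Dividing by $\mathbb E\max G=(1+o(1))\sqrt{d\log d}$ gives both upper bounds.

*Lower bounds.* Lemma D.1 completes the proof of Theorem 3.2. It also gives ratio $\frac12\Psi-o(1)$ when $\log n\ge d^{1/4}$.

Suppose that $\log n<d^{1/4}$. If $\kappa>d^{-1/2}$, the second term in the definition of $\Psi$ is $o(1)$, and Lemma D.1 again suffices. If $\kappa\le d^{-1/2}$, take the better of Lemmas D.1 and D.2. ∎

### Proof of Proposition 3.3

For $n>e^d$, use Lemma D.1. Otherwise, sample $\theta\in\Gamma$ with probability proportional to
$$\exp\Big(\frac\mu{8d}\sum_i[X_i(\theta)]_d\Big).$$
Replacing a record changes each exponent by at most $\mu/4$. The mechanism is thus $\mu/2$-DP, and hence $\mu$-GDP.

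Its expected shortfall in the average clipped score is at most $8d\log|\Gamma|/(n\mu)$. After division by $v\ge n^{-1/2}$, this is $O((\log d)/\mu)$. On the same scale, the expected uniform error due to clipping is at most $\sqrt n\,|\Gamma|\,e^{-d^2/2}=o(1)$. Lemma A.1 completes the proof. ∎
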